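# On the Optimal Rates of Proper Robust Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines, up to absolute constants, the optimal error of proper adversarially robust PAC learning for every nontrivial multiclass hypothesis class and perturbation. Xu and Liu bounded the sample complexity from above by the adversarial graph dimension (AG-dimension) and from below by the adversarial Natarajan dimension (AN-dimension), which can be arbitrarily far apart. We replace them by an out-degree $\rho(n)$ and a halving gap $\gamma(n)$. For proper learners that may use internal randomness, the optimal agnostic excess risk with $n$ examples is of order $\rho(n)/n+\gamma(n)+\sqrt{\ln(1/\delta)/n}$, and the optimal realizable risk is of order $(\rho(n)+\ln(1/\delta))/n$. No logarithmic factor is lost, and the constants do not depend on the number of labels. We then calculate both measures for linear multiclass predictors. Finally, we show that the AG-dimension, the AN-dimension and the realizable rate together do not determine the order of the agnostic rate.

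## 1 Introduction

A classifier is robust at an example if it returns the right label on every permitted perturbation of the input. Xu and Liu [1] study how many examples are needed to find a robust classifier inside a given multiclass class. Their upper bounds use the AG-dimension and their lower bounds use the AN-dimension. The first can be infinite while the second is zero, and they leave open whether some complexity measure characterizes the problem. What, then, is the optimal error for a given class and perturbation? And how much does it grow when the data are not realizable?

We answer these questions with two measures. The *out-degree* counts unavoidable leave-one-out mistakes on realizable samples. The *halving gap* measures how much the best empirical robust accuracy rises when a random half of a sample is deleted. Our main result, Theorem 2, states that the optimal agnostic rate is the sum of the realizable rate, the halving gap and the usual confidence term. This holds for each class and perturbation separately, including those of infinite AG-dimension. The upper bound covers only the hypotheses that are nearly optimal on the sample, and selects among the resulting candidates without uniform convergence. The lower bound uses a prior under which a constant fraction of the halving gap stays hidden from every learner.

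**Related work.** For binary labels, [2] shows that robust learning of VC classes can require improper learners, and [3] characterizes improper robust learnability by a global one-inclusion graph. Recently, [4, 5] obtained bounds linear in the VC-dimension. The rates of [5] are optimal in the worst case over perturbations, but need not be tight for a given one. Without perturbations, [6] characterizes multiclass learnability, and [7, 8] give a two-term formula for improper agnostic learning, up to logarithms. The reduction of [9] turns a realizable robust learner into an agnostic one at the cost of a factor $\epsilon^{-2}$. We know of no earlier matching bounds for proper agnostic learning of an arbitrary class.

The realizable half of Theorem 2 mostly assembles known ideas. The out-degree is a proper version of the one-inclusion out-degree [10, 11, 3], and its conversion to a high-probability bound follows [12, 5]. Our main contribution is the agnostic half. The halving gap is an offset Rademacher average in the spirit of [13], and [14] uses a related average for improper learning of partial concepts.

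## 2 Preliminaries

Fix a nonempty class $\mathcal H\subset\mathcal Y^{\mathcal X}$ with $\mathcal Y=[k]$, and nonempty perturbation sets $\mathcal U(x)\subset\mathcal X$. For an example $z=(x,y)$, let $c_h(z)=1$ if $h(x')=y$ for all $x'\in\mathcal U(x)$, and let $c_h(z)=0$ otherwise. In the first case $h$ is *correct* on $z$. The accuracy $\mathcal D(h)=\mathbb E_{z\sim\mathcal D}\,c_h(z)$ is one minus the adversarial risk.

The *pattern* of $h$ on a sequence $S=(z_1,\dots,z_t)$ is $c_h(S)=(c_h(z_i))_{i\le t}$. The sequence is *realizable* if some $h\in\mathcal H$ is correct on all its entries. We write $S_{-i}$ for $S$ without its $i$-th entry, and $\sigma$ for a vector of independent uniform signs. The letters $c,C$ and the symbols $O,\Theta,\asymp$ refer to absolute constants. Throughout, $\lambda=\ln(1/\delta)$.

As in [1], learners are *proper*: they return one member of $\mathcal H$. Unlike [1], we allow internal randomness. Formally, a learner maps a sample to a probability measure on the $\sigma$-algebra generated by the sets $\{h:c_h(z)=1\}$, and returns one draw. To avoid measurability questions, data distributions have countable support. The upper bounds use this convention only for measurability, and the lower bounds use finite supports.

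**Definition 1** (Optimal rates). Let $\varepsilon^{ag}(n,\delta)$ be the infimum of those $\epsilon$ for which some learner, given $n$ i.i.d. examples from any $\mathcal D$, returns $\hat h$ such that $\mathcal D(\hat h)\ge\sup_{h\in\mathcal H}\mathcal D(h)-\epsilon$ with probability at least $1-\delta$. Define $\varepsilon^{re}(n,\delta)$ in the same way, over those $\mathcal D$ with $\mathcal D(h)=1$ for some $h\in\mathcal H$.

Both rates are nonincreasing in $n$ and $\delta$, and $\varepsilon^{re}\le\varepsilon^{ag}\le1$. The sample complexities $m^{ag}(\epsilon,\delta)$ and $m^{re}(\epsilon,\delta)$ are their inverses in $n$.

Lower bounds involving $\delta$ need a mild condition. The pair $(\mathcal H,\mathcal U)$ is *nontrivial* if there are examples $z_0,z_1,z_2$ such that $(z_0,z_1)$ and $(z_0,z_2)$ are realizable but $(z_1,z_2)$ is not.

The AG-dimension $d_G^{\mathcal U}$ is the VC-dimension of $\{c_h:h\in\mathcal H\}$. The AN-dimension $d_N^{\mathcal U}$ is the largest number of pairs $(x_j,y_j),(x_j,y'_j)$, with $y_j\ne y_j'$, such that every choice of one example per pair is realizable. If $d_N^{\mathcal U}\ge2$, then $(\mathcal H,\mathcal U)$ is nontrivial. We recall the result to be improved.

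**Theorem 1** (Theorems 4 and 6 in [1]). *For nontrivial pairs and small $\epsilon,\delta$,*
$$c\,\frac{d_N^{\mathcal U}+\lambda}{\epsilon}\le m^{re}\le C\,\frac{d_G^{\mathcal U}\ln(1/\epsilon)+\lambda}{\epsilon},\qquad c\,\frac{d_N^{\mathcal U}+\lambda}{\epsilon^2}\le m^{ag}\le C\,\frac{d_G^{\mathcal U}+\lambda}{\epsilon^2}.$$

## 3 Two measures and upper bounds for robust multiclass learning

We first define the measures and state the characterization. We then prove its upper bounds.

### 3.1 Out-degree and halving gap

For a probability measure $\nu$ on $\mathcal H$, let $\mathrm{err}(\nu,z)=\nu\{h:c_h(z)=0\}$.

**Definition 2** (Out-degree). An *orientation* $\omega$ assigns a probability measure on $\mathcal H$ to every finite multiset of examples. Its out-degree at $S$ is $\sum_i\mathrm{err}(\omega(S_{-i}),z_i)$. Let $\rho(n)$ be the infimum over $\omega$ of the supremum of the out-degrees at realizable sequences of length at most $n$.

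**Definition 3** (Halving gap). Let $\Phi(S)$ be the length of the longest realizable subsequence of $S$. Let $S_I$ keep each entry independently with probability $1/2$. For real $n>0$, define
$$\mathrm{gap}(S)=2\,\mathbb E\,\Phi(S_I)-\Phi(S),\qquad \gamma(n)=\sup_{|S|\ge n}\frac{\mathrm{gap}(S)}{|S|}.$$

The *deficit* of a pattern $b$ on $S$ is $\Delta(b)=\Phi(S)-\sum_ib_i\ge0$. Since $1+\sigma_i$ is uniform on $\{0,2\}$,
$$\mathrm{gap}(S)=\mathbb E\max_b\,[\langle\sigma,b\rangle-\Delta(b)],\tag{1}$$
where $b$ ranges over the patterns of $\mathcal H$ on $S$. In particular $0\le\gamma\le1$.

**Theorem 2** (Main theorem). *For every nontrivial pair $(\mathcal H,\mathcal U)$, every $n\ge1$ and every $\delta\in(0,1/8]$,*
$$\varepsilon^{re}(n,\delta)\asymp\min\Big\{1,\frac{\rho(n)+\lambda}{n}\Big\},\qquad \varepsilon^{ag}(n,\delta)\asymp\min\Big\{1,\frac{\rho(n)}{n}+\gamma(n)+\sqrt{\frac{\lambda}{n}}\Big\}.$$

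The next proposition places both measures between the dimensions of [1].

**Proposition 1.** *The following lower bounds hold for $n\ge d_N^{\mathcal U}$, and the upper bounds hold for $n\ge d_G^{\mathcal U}\ge1$:*
$$\tfrac12 d_N^{\mathcal U}\le\rho(n)\le C\,d_G^{\mathcal U}\ln(en/d_G^{\mathcal U}),\qquad \tfrac14\sqrt{d_N^{\mathcal U}/n}\le\gamma(n)\le C\sqrt{d_G^{\mathcal U}/n}.$$

A large halving gap is witnessed by one finite sample. For closed classes, a large out-degree also has a finite witness. Let $V$ be a nonempty finite multiset of realizable sequences of a common length $t\le n$. A *line* in direction $i$ is a maximal sub-multiset whose members agree outside coordinate $i$. Its *cost* is the minimum, over $h\in\mathcal H$, of the number of members whose $i$-th entry $h$ gets wrong. The *density* of $V$ is the total cost of its lines, in all directions, divided by $|V|$.

**Proposition 2.** *If $\mathcal H$ is closed in the product topology of $\mathcal Y^{\mathcal X}$, for instance if it is finite, then $\rho(n)$ is the supremum of these densities.*

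Both propositions are proved in the Appendix. The proof of Theorem 2 uses neither.

### 3.2 Upper bounds

**Theorem 3.** *Let $K=2^{14}$. For every pair $(\mathcal H,\mathcal U)$, every $n\ge1$ and every $\delta\le1/8$,*
$$\varepsilon^{re}(n,\delta)\le C\,\frac{\rho(n)+\lambda}{n},\qquad \varepsilon^{ag}(n,\delta)\le C\Big(\frac{\rho(n)}n+\gamma\big(\tfrac n{4K}\big)+\sqrt{\frac\lambda n}\Big).$$

The proof needs three lemmas. We add a formal *blank* example on which every hypothesis is correct. Orientations ignore blanks, so inserting blanks does not change an out-degree.

The first lemma is the martingale argument of [12], which we also need for sampling without replacement. Write
$$\bar\omega(z_1,\dots,z_{2m})=\frac1m\sum_{t=m+1}^{2m}\omega(z_1,\dots,z_{t-1}).$$

**Lemma 1.** *Let $\omega$ have out-degree at most $a$ at realizable sequences of length at most $2m$. Let $L>0$ and $\bar\omega=\bar\omega(z_1,\dots,z_{2m})$. Each of the following holds with probability at least $1-e^{-L}$.*

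1. *If the $z_i$ are i.i.d. from a realizable $\mathcal D$, then $\mathbb E_{z\sim\mathcal D}\,\mathrm{err}(\bar\omega,z)\le4(a+L)/m$.*
2. *If $z_1,\dots,z_N$, with $N\ge2m$, is a uniformly random ordering of a fixed realizable sequence, then $\sum_{j>2m}\mathrm{err}(\bar\omega,z_j)\le4N(a+L)/m$.*

*Proof.* For $m<t\le2m$, put $\nu_t=\omega(z_{<t})$, $f_t=\mathrm{err}(\nu_t,z_t)$ and $r_t=\mathbb E[f_t\mid z_{<t}]$.

Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2m}$. Exchangeability gives $\mathbb E[f_t\mid\mathcal G_t]\le a/t$, hence $\mathbb E[e^{f_t}\mid\mathcal G_t]\le e^{2a/t}$. Each $f_s$ with $s>t$ is $\mathcal G_t$-measurable. Conditioning successively for $t=m+1,\dots,2m$ gives $\mathbb E\,e^{\sum f_t}\le e^{2a}$.

In the forward direction, $\mathbb E[e^{-f_t}\mid z_{<t}]\le1-r_t/2$, so $\mathbb E\,e^{\sum(r_t/2-f_t)}\le1$. By Cauchy–Schwarz, $\mathbb E\,e^{\sum r_t/4}\le e^a$. Thus $\sum r_t\le4(a+L)$ with probability at least $1-e^{-L}$.

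In case 1, $r_t$ is the expected risk of $\nu_t$. In case 2, $r_t\ge N^{-1}\sum_{j>2m}\mathrm{err}(\nu_t,z_j)$. $\square$

**Lemma 2** (Sudakov minoration for Bernoulli processes [15]). *There is an absolute constant $L_0$ such that every nonempty $B\subset\{0,1\}^M$ with pairwise Hamming distances at least $u$ satisfies*
$$L_0\,\mathbb E\max_{b\in B}\langle\sigma,b\rangle\ge\min\{\sqrt{u\ln|B|},\,u\}.$$

The third lemma says that a constant factor more data compensates for doubled sampling noise. It will let us pay $\ln|G|/m$ for selecting from a finite set $G$, instead of its square root. Let $\hat{\mathcal D}_m$ denote the empirical distribution of $m$ i.i.d. examples from $\mathcal D$.

**Lemma 3.** *For every nonempty finite $G\subset\mathcal H$,*
$$\mathbb E\max_{g\in G}\,[2\hat{\mathcal D}_{Km}(g)-\mathcal D(g)]\le\mathbb E\max_{g\in G}\hat{\mathcal D}_m(g)+\frac{\ln|G|}m.$$

*Proof.* For $x\in\mathbb R^G$, let $\psi(x)=\ln\sum_ge^{x_g}$. Its Hessian form $Q_x(y)$ is the variance of $y_g$ when $g$ has probability proportional to $e^{x_g}$. If $\|y\|_\infty\le2$ and $0\le s\le1$, moving from $x$ to $x+sy$ changes each of these probabilities by a factor in $[e^{-4},e^4]$. A variance is a minimum of mean squared deviations, so it changes by a factor in the same range. Taylor's formula gives
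$$\tfrac12e^{-4}Q_x(y)\le\psi(x+y)-\psi(x)-\langle\nabla\psi(x),y\rangle\le\tfrac12e^4Q_x(y).$$

Let $\xi=(c_g(z)-\mathcal D(g))_{g\in G}$ with $z\sim\mathcal D$. Let $\xi'$ be twice the average of $K$ independent copies of $\xi$. Both vectors are centered and have sup norm at most $2$. Since $Q_x$ is quadratic, $\mathbb EQ_x(\xi')=(4/K)\,\mathbb EQ_x(\xi)$. As $K\ge4e^8$,
$$\mathbb E\,\psi(x+\xi')\le\mathbb E\,\psi(x+\xi)\quad\text{for every }x.$$

Put $\mu=(\mathcal D(g))_{g\in G}$. Replacing independent summands one at a time yields
$$\mathbb E\,\psi\Big(m\mu+\sum_{j\le m}\xi'_j\Big)\le\mathbb E\,\psi\Big(m\mu+\sum_{j\le m}\xi_j\Big).$$
Now use $\max_gx_g\le\psi(x)\le\max_gx_g+\ln|G|$ and divide by $m$. $\square$

*Proof of Theorem 3.* Fix $\omega$ with out-degree at most $a=\rho(n)+1$ at realizable sequences of length at most $n$. Let $q=\lceil\log_2(4/\delta)\rceil$.

**Realizable case.** We may assume $n\ge4$. Form $\bar\omega$ from the first $2\lfloor n/4\rfloor$ examples, and draw $q$ hypotheses from it independently. By Lemma 1 and Markov's inequality, one of them has risk $O((a+\lambda)/n)$ with probability at least $1-\delta/2$. Return the draw with the fewest errors on the remaining examples. By the multiplicative Chernoff bounds, with probability at least $1-\delta/2$, the empirical and true risks of all $q$ draws agree within a factor $2$ and an additive $O(\lambda/n)$. This proves the first bound.

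**Agnostic case.** Let $\eta=\rho(n)/n+\gamma(n/4K)+\sqrt{\lambda/n}$. We may assume that $\eta$ is below a small absolute constant. Then $a+\lambda=O(\eta n)$, and $m=\lfloor n/2K\rfloor\ge n/4K$. Put $M=Km$. The learner uses $2M\le n$ examples $S=(S_1,S_2)$, with $|S_1|=|S_2|=M$.

Let $v(t)$ be the expectation of $\Phi/t$ on $t$ i.i.d. examples. The function $t\,v(t)$ is 1-Lipschitz, and a $\mathrm{Bin}(2t,1/2)$ variable has mean absolute deviation at most $\sqrt t$. Averaging Definition 3 over samples of size $2t$ therefore gives
$$v(t)\le v(2t)+\gamma(2t)+t^{-1/2}.$$
Put $v=v(2M)$. Jensen's inequality and at most 15 doublings give
$$v\ge\sup_h\mathcal D(h),\qquad \max\{v(m),v(M)\}\le v+O(\eta).\tag{2}$$

*Step 1: the empirical maximizer is nearly optimal on $S_1$.* Let $h^\circ$ be correct on $\Phi(S)$ entries of $S$, chosen as a function of the multiset of $S$. It is used only in the analysis. Apply McDiarmid's inequality to $\Phi(S)$ and $\Phi(S_1)$. Given the multiset, apply Hoeffding's inequality without replacement to the number of correct entries of $h^\circ$ in $S_1$. Together with (2), these show that with probability at least $1-\delta/4$:

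- $h^\circ$ is correct on at least $M(v-O(\eta))$ entries of each half;
- $\Phi(S_1)\le M(v+O(\eta))$.

On this event, $c_{h^\circ}(S_1)$ has deficit at most $C_1\eta M$, for an absolute constant $C_1$.

*Step 2: constructing the candidates.* Let $B$ be the set of patterns on $S_1$ with deficit at most $C_1\eta M$. By (1),
$$\mathbb E\max_{b\in B}\langle\sigma,b\rangle\le\mathrm{gap}(S_1)+C_1\eta M\le(1+C_1)\eta M.$$
Let $u=\lfloor L_0(1+C_1)\eta M\rfloor+1$. Then $u=O(\eta M)$, and $4u\le M$ because $\eta$ is small. Take a maximal subset $B'\subset B$ with pairwise distances at least $u$. Lemma 2 gives $|B'|\le e^u$. Every member of $B$ is at distance less than $u$ from $B'$.

Fix $2u$ disjoint blocks of positions in $S_1$, each of length $2\lfloor M/4u\rfloor$. Let $\mathcal J$ be the family of unions of $u$ blocks. It has at most $4^u$ members, each of size $2m'$, where $m'=u\lfloor M/4u\rfloor\ge M/8$.

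For $b\in B'$ and $J\in\mathcal J$, let $S_{b,J}$ be $(z_i)_{i\in J}$ with a blank wherever $b_i=0$. Draw $q$ hypotheses independently from each $\bar\omega(S_{b,J})$, and let $G$ be the set of all draws. Then $G$ is independent of $S_2$, and
$$\ln|G|\le u+u\ln4+\ln q=O(\eta M).\tag{3}$$
The learner returns a member $\hat g$ of $G$ that maximizes the empirical accuracy $\hat{\mathcal D}$ on $S_2$.

*Step 3: some candidate does well on $S_2$.* Let $S^\circ$ be $S$ with a blank wherever $h^\circ$ is wrong. Given the multiset of $S$, this is a uniformly random ordering of a fixed realizable sequence.

For each $J\in\mathcal J$, list the positions of $J$ first and apply case 2 of Lemma 1 with $N=2M$ and $L=2u+\ln(4/\delta)$. By a union bound, with probability at least $1-\delta/4$, every $J\in\mathcal J$ satisfies
$$\sum_{j>M}\mathrm{err}\big(\bar\omega(S^\circ_J),z^\circ_j\big)\le64(a+L)=O(\eta M).$$

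On the event of Step 1, some $b\in B'$ differs from $c_{h^\circ}(S_1)$ in fewer than $u$ positions. Some $J\in\mathcal J$ avoids all these positions, and then $S_{b,J}=S^\circ_J$. Given $S$, each draw for this pair $(b,J)$ makes at most $128(a+L)$ errors on the second half of $S^\circ$ with probability at least $1/2$. So, outside a further event of probability $\delta/4$,
$$\hat{\mathcal D}(\hat g)\ge\hat{\mathcal D}(h^\circ)-O(\eta)\ge v-O(\eta).\tag{4}$$

*Step 4: the selected candidate generalizes.* Condition on $G$. Since $G\subset\mathcal H$, Lemma 3, (2) and (3) give
$$\mathbb E\max_{g\in G}\,[2\hat{\mathcal D}(g)-\mathcal D(g)]\le v(m)+\frac{\ln|G|}m\le v+O(\eta).$$
By McDiarmid's inequality, the maximum itself is at most $v+O(\eta)$ with probability at least $1-\delta/4$. Combining this with (4) and (2), with probability at least $1-\delta$,
$$\mathcal D(\hat g)\ge2\hat{\mathcal D}(\hat g)-v-O(\eta)\ge v-O(\eta)\ge\sup_h\mathcal D(h)-O(\eta).\qquad\square$$

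If $\omega$ takes only point masses as values, the agnostic learner needs no randomness. It can put all $m'$ hypotheses of each mixture into $G$, which adds at most $\ln n=O(\eta n)$ to (3). This applies to the classes in Sections 5 and 6.

## 4 Lower bounds for robust multiclass learning

This section shows that each term of Theorem 3 is necessary, and completes the proof of Theorem 2.

**Theorem 4.** *The following hold for every pair $(\mathcal H,\mathcal U)$ and every $n\ge1$.*

1. *$\rho(n)\le16n\,\varepsilon^{re}(n,1/2)+8$.*
2. *For each $\alpha>0$ there is $C_\alpha$, depending only on $\alpha$, such that $\gamma(\alpha n)\le C_\alpha\big(\varepsilon^{ag}(n,1/2)+n^{-1/2}\big)$.*
3. *If the pair is nontrivial and $\delta\le1/8$, then $\varepsilon^{re}(n,\delta)\ge c\min\{1,\lambda/n\}$ and $\varepsilon^{ag}(n,\delta)\ge c\min\{1,\sqrt{\lambda/n}\}$.*

For part 2 we put random weights on a sample $S$ of length $t$. Let $w_i=\beta_iE_i$, where the $\beta_i$ are uniform on $\{0,1\}$, the $E_i$ are exponential with mean $1$, and all are independent. Given $w$, let the $N_i$ be independent Poisson variables with means $sw_i$. Put
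$$\hat w_i=\mathbb E[w_i\mid N_i],\qquad F(x)=\max_{h\in\mathcal H}\langle x,c_h(S)\rangle\quad(x\in\mathbb R^t).$$
Thus $F(w)$ is the best weighted accuracy, while $F(\hat w)$ is the best that an observer of the counts can expect.

**Lemma 4.** *For each $s>0$ there is $c_s>0$, depending only on $s$, such that $\mathbb EF(w)-\mathbb EF(\hat w)\ge c_s\,\mathrm{gap}(S)$.*

*Proof.* Let $\theta=\ln(1+1/s)$, which exceeds $1/(1+s)$. Define
$$\kappa=\frac{1/2+\theta}{1/2+1/(1+s)}>1,\qquad X_i=\tfrac12+\kappa\big(\hat w_i-\tfrac12\big).$$
We claim that $\mathbb E\varphi(X_i)\le\mathbb E\varphi(w_i)$ for every convex $\varphi$. Drop the index $i$. Both variables have mean $1/2$, so it suffices to treat $\varphi(x)=(x-y)_+$ for real $y$.

Given $\beta=1$, the count $N$ is geometric on $\{0,1,\dots\}$ with mean $s$. Bayes' rule gives $\hat w=(1+N)/(1+s)$ for $N\ge1$, and $\hat w=1/((1+s)(2+s))$ for $N=0$. Hence $X$ increases with $N$. For integers $j\ge1$,
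$$\mathbb P(N\ge j)=\tfrac12e^{-j\theta}=\mathbb P(w>j\theta),$$
$$\mathbb E[X\mid N\ge j]=\tfrac12+\kappa\Big(\tfrac12+\frac j{1+s}\Big)\le1+j\theta=\mathbb E[w\mid w>j\theta].$$
The inequality holds because $(1/2+j\theta)/(1/2+j/(1+s))$ increases with $j$.

Now $\{X>y\}=\{N\ge j\}$ for some $j\ge0$. If $j=0$, then $\mathbb E(X-y)_+=\frac12-y\le\mathbb E(w-y)_+$. If $j\ge1$, the two displays give
$$\mathbb E(X-y)_+\le\mathbb E[(w-y)\mathbb 1(w>j\theta)]\le\mathbb E(w-y)_+.$$
This proves the claim.

Applying the claim one coordinate at a time gives $\mathbb EF(X)\le\mathbb EF(w)$. Since $\hat w=\kappa^{-1}X+(1-\kappa^{-1})\frac12\mathbf 1$, convexity of $F$ yields
$$\mathbb EF(w)-\mathbb EF(\hat w)\ge(1-\kappa^{-1})\big(\mathbb EF(w)-\tfrac12\Phi(S)\big).$$
Finally, Jensen's inequality gives $\mathbb EF(w)\ge\mathbb EF(\beta)=\mathbb E\,\Phi(S_I)$. Take $c_s=(1-\kappa^{-1})/2$. $\square$

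*Proof of Theorem 4.* **Part 1.** Let $\mathcal A$ be a realizable learner that uses $n$ examples and has risk at most $\epsilon$ with probability at least $1/2$. Put $p=1/(2n)$.

For a nonempty realizable multiset $T$ of size less than $n$, define $\omega(T)$ as follows. Choose an *anchor* entry uniformly. Give every other entry mass $p/(1-p)$, and give the anchor the rest. Run $\mathcal A$ on $n$ draws from this distribution and, for the chosen anchor, condition on its output making at most $2n\epsilon$ errors on $T$. Every entry has mass at least $p$, so this event has probability at least $1/2$. Define $\omega$ arbitrarily on other multisets.

Let $S$ be realizable of length $t$, with $2\le t\le n$. Let $\nu_j$ be the law of the output of $\mathcal A$ when each index $i\ne j$ is drawn with probability $p$, and $j$ with the remaining probability. A given $i\ne j$ is never drawn with probability $(1-p)^n\ge1/2$. Conditioned on this, the sample has the law used above for $T=S_{-i}$ with anchor $z_j$. The two conditionings each cost a factor at most $2$, so
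$$\mathrm{err}(\omega(S_{-i}),z_i)\le\frac4{t-1}\sum_{j\ne i}\nu_j\{h\text{ errs on }z_i\text{ and on at most }2n\epsilon+1\text{ entries of }S\}.$$
Summing over $i$ gives out-degree at most $\frac{4t}{t-1}(2n\epsilon+1)\le16n\epsilon+8$. For $t=1$ the out-degree is at most $1$.

**Part 2.** Let $\mathcal A$ be an agnostic learner that uses $n$ examples and has excess risk at most $\epsilon$ with probability at least $1/2$. Fix $S$ of length $t\ge\alpha n$, and take $s=4/\alpha$ in Lemma 4.

List $N_i$ copies of each $z_i$ in uniformly random order. If $\sum_iN_i\ge n$, let $\hat h$ be the output of $\mathcal A$ on the first $n$ entries. Otherwise let $\hat h$ be a fixed hypothesis. Given $w$ and $\sum_iN_i\ge n$, those entries are i.i.d. from the distribution that weights $z_i$ proportionally to $w_i$. So the event
$$\sum_iN_i\ge n\quad\text{and}\quad F(w)-\langle w,c_{\hat h}(S)\rangle>\epsilon\sum_iw_i\tag{5}$$
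has probability at most $1/2$.

By the Efron–Stein inequality, $F(w)$ and $F(\hat w)$ have variance at most $t$. Given the counts, $w$ has independent coordinates and is independent of $\hat h$. Hence $\langle w-\hat w,c_{\hat h}(S)\rangle$ has second moment at most $t$. By the inequalities of Chebyshev and Markov, once $t\ge t_0(\alpha)$, each of the following fails with probability at most $1/20$:
$$F(w)\ge\mathbb EF(w)-5\sqrt t,\qquad F(\hat w)\le\mathbb EF(\hat w)+5\sqrt t,\qquad \langle w-\hat w,c_{\hat h}(S)\rangle\le5\sqrt t,$$
$$\sum_iw_i\le10t,\qquad \sum_iN_i\ge st/4\ge n.$$
Some outcome therefore satisfies all five and avoids (5). Because $\mathcal A$ is proper, $\langle\hat w,c_{\hat h}(S)\rangle\le F(\hat w)$. This outcome and Lemma 4 give
$$c_s\,\mathrm{gap}(S)\le\mathbb EF(w)-\mathbb EF(\hat w)\le10\epsilon t+15\sqrt t.$$
For $t<t_0$ we have $\mathrm{gap}(S)\le t\le\sqrt{t_0t}$. Divide by $t$ and use $t\ge\alpha n$.

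**Part 3.** Take $z_0,z_1,z_2$ from the definition of nontriviality. Put $\lambda'=\ln(1/(4\delta))\ge\lambda/3$.

For the realizable bound, let $p=\min\{1/2,\lambda'/(2n)\}$. For $i=1,2$, let $\mathcal D_i$ give mass $p$ to $z_i$ and the rest to $z_0$. The sample contains only $z_0$ with probability $(1-p)^n\ge4\delta$. No hypothesis is correct on both $z_1$ and $z_2$. So under one of the two distributions, the risk is at least $p$ with probability at least $2\delta$.

For the agnostic bound, let $p=\min\{1/4,\sqrt{\lambda'/(32n)}\}$. Consider the two distributions on $\{z_1,z_2\}$ with masses $1/2\pm p$. An output with excess risk below $2p$ identifies the distribution. The Kullback–Leibler divergence between the two is at most $16p^2$. By the Bretagnolle–Huber inequality, identification fails under one of them with probability at least $\frac14e^{-16np^2}>\delta$. $\square$

*Proof of Theorem 2.* The lower bounds follow from Theorem 4 with $\alpha=1$, since $\varepsilon^{ag}\ge\varepsilon^{re}$. Part 3 absorbs the additive terms in parts 1 and 2.

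For the upper bounds, it remains to replace $\gamma(n/4K)$ by $\gamma(n)$ in Theorem 3. Apply part 2 of Theorem 4 at sample size $4Kn$ with $\alpha=(4K)^{-2}$, and then apply Theorem 3:
$$\gamma(n/4K)\le C\big(\varepsilon^{ag}(4Kn,1/8)+n^{-1/2}\big)\le C\big(\rho(4Kn)/n+\gamma(n)+n^{-1/2}\big).$$
Similarly, part 1 of Theorem 4 and Theorem 3 give
$$\rho(4Kn)\le64Kn\,\varepsilon^{re}(n,1/8)+8\le C(\rho(n)+1).\qquad\square$$

## 5 The out-degree and halving gap of linear multiclass predictors

Let $\mathcal X=\mathbb R^d$. Consider the class of predictors $h_w(x)=\arg\max_y\langle w_y,x\rangle$, for $w\in\mathbb R^{dk}$, with ties broken toward the smallest label. The bound $d_G^{\mathcal U}=O(dk\ln(dk))$ stated in [1] leaves logarithmic factors in Theorem 1. Theorem 2 removes them.

**Theorem 5.** *Let $d,k\ge2$, and let $\mathcal U(x)$ be the closed $\ell_p$ ball of radius $r$ around $x$. For $n\ge dk$, we have $\rho(n)\asymp dk$ and $\gamma(n)\asymp\sqrt{dk/n}$. Hence, for $\epsilon\le c$ and $\delta\le1/8$,*
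$$m^{re}\asymp\frac{dk+\lambda}\epsilon,\qquad m^{ag}\asymp\frac{dk+\lambda}{\epsilon^2}.$$

We first bound the halving gap by chaining over patterns of small deficit. The random family in the last part of the proof is the non-uniform cover of [9].

**Lemma 5.** *Let $a$ be a positive integer. If some orientation $\omega$ has out-degree at most $a$ at all realizable sequences, then $\mathrm{gap}(S)\le C\sqrt{a|S|}$ for every $S$.*

*Proof.* Append $|S|$ blanks, which leaves the gap unchanged. The new sequence, again called $S$, has length $n$ and satisfies $\phi:=\Phi(S)/n\ge1/2$. We may assume $n\ge a$. We identify hypotheses with their patterns on $S$.

*Nets.* We claim that for $0<u\le n$, the patterns of deficit at most $u$ contain a $6u$-net, in Hamming distance, of size at most $(Cn/u)^{2a}$. One point suffices if $u\ge n/6$, so let $u<n/6$.

Let $P_s$ be the probability that $s$ independent uniform entries of $S$ are realizable. Conditioned on $s+1$ entries being realizable, a draw from $\omega$ on the first $s$ is correct on the last with probability at least $1-a/(s+1)$. Every hypothesis is correct on a fresh entry with probability at most $\phi$. Thus
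$$\Big(1-\frac a{s+1}\Big)P_{s+1}\le\phi P_s.$$
Let $\tau=\lceil2an/u\rceil\le3an/u$. Iterating from $s=2a$ gives
$$P_\tau\le\phi^{\tau-2a}(\tau/2a)^{2a}\le\phi^\tau(3n/u)^{2a}.$$

Draw $\tau$ entries conditioned on being realizable, and then draw $g$ from $\omega$ on them. Fix $h$ of deficit at most $u$. It is correct on all $\tau$ entries with probability at least
$$(\phi-u/n)^\tau/P_\tau\ge e^{-12a}(3n/u)^{-2a}.$$
Given this event, the expected number of positions where $h$ is correct and $g$ is wrong is at most $na/(\tau+1)\le u/2$. With conditional probability at least $1/2$, this number is at most $u$. Since $g$ has at most $u$ more correct entries than $h$, their distance is then at most $3u$. Balls of radius $3u$ around patterns more than $6u$ apart are disjoint, so a maximal such family is the required net.

*Chaining.* Let $t=\lceil\sqrt{an}\rceil$. Put $u_j=2^{-j}n$ for $0\le j\le J$, where $t\le u_J<2t$. Let $B_j$ be the net for $u_j$, with $|B_0|=1$, and let $B=\bigcup_jB_j$. Each point of $B_j$ is within distance $6u_{j-1}$ of $B_{j-1}$. The sub-Gaussian maximal inequality gives
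$$\mathbb E\max_{b\in B}\langle\sigma,b\rangle\le\sum_{j=1}^J\sqrt{12u_{j-1}\ln(|B_j|+1)}=O(\sqrt{an}).$$
For a pattern $g$, take the largest $j\le J$ with $\Delta(g)\le u_j$. Let $y_g$ be the difference between $g$ and a nearest point of $B_j$. Then $\|y_g\|_2^2\le12(\Delta(g)+t)$.

*Reduction to a small family.* Draw $t$ independent uniform entries of $S$. For each of their $2^t$ subsequences, draw one hypothesis from $\omega$. Call the resulting family $G$; it is independent of $\sigma$.

Fix $h$, and consider the member of $G$ attached to the subsequence on which $h$ is correct. Treat the other entries as blanks. By exchangeability, this member misses at most $na/(t+1)\le t$ of the correct entries of $h$, in expectation. Apply this to the maximizer in (1) for each $\sigma$. Since $0\le1+\sigma_i\le2$,
$$\mathrm{gap}(S)\le2t+\mathbb E\max_{g\in G}[\langle\sigma,g\rangle-\Delta(g)]\le3t+O(\sqrt{an})+\mathbb E\max_{g\in G}\big[\langle\sigma,y_g\rangle-\tfrac1{12}\|y_g\|_2^2\big].$$
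Each variable $W$ in the last maximum satisfies $\mathbb E_\sigma e^{W/6}\le1$. So the last term is at most $6\ln2^t\le6t$. $\square$

*Proof of Theorem 5.* We use a minimum-norm rule, in the spirit of the compression scheme of [11]. For $z=(x,y)$, define the closed convex set
$$Q_z=\{w:\langle w_y-w_j,x'\rangle\ge\mathbb 1(j<y)\text{ for all }j\in[k],\ x'\in\mathcal U(x)\}.$$
If $w\in Q_z$, then $h_w$ is correct on $z$. Conversely, by compactness of the balls and scaling of $w$, the sets $Q_z$ of a realizable sequence $S$ have a common point. Let $w(S)$ be the unique common point of least Euclidean norm, and let $\omega(S)$ be the point mass at $h_{w(S)}$.

The convex sets $Q_{z_i}\cap\{w:\|w\|<\|w(S)\|\}$ have no common point. By Helly's theorem, some subfamily of at most $dk+1$ of them has none. For every $i$ outside this subfamily, $w(S_{-i})=w(S)$. Hence the out-degree is at most $dk+1$, and Lemma 5 gives $\gamma(n)\le C\sqrt{dk/n}$.

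For the lower bounds, take $\lfloor d/2\rfloor$ orthogonal coordinate planes. In each, choose distinct unit vectors $e_1,\dots,e_{\lfloor k/2\rfloor}$. Within each plane and for each $j$, set the component of one of $w_{2j-1},w_{2j}$ to $e_j$, and set all other components to zero. At the point $Re_j$, the chosen label wins by a margin proportional to $R$, while perturbations change the scores by a bounded amount.

For large $R$, this gives $d_N^{\mathcal U}\ge\lfloor d/2\rfloor\lfloor k/2\rfloor\ge dk/9$, and the lower bounds follow from the proof of Proposition 1 applied to these pairs. The examples $(Re,1),(Re',1),(Re',2)$, with $e\perp e'$, show nontriviality. Now apply Theorem 2. $\square$

## 6 The out-degree and the halving gap are not equivalent

For linear predictors, a single number governs both measures. In general, either term of the agnostic formula can dominate.

**Theorem 6.** *Let $k=2$, and let $\mathcal U$ be given by $\ell_p$ balls of radius $r>0$ in $\mathbb R^d$. For each $b\ge2$ there are two finite classes that both have $d_N^{\mathcal U}=0$ and $d_G^{\mathcal U}\asymp b$. For $\epsilon\le c$ and $\delta\le1/8$, both have $m^{re}\asymp(b+\lambda)/\epsilon$, while respectively*
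$$m^{ag}\asymp\frac{b+\lambda}{\epsilon^2}\qquad\text{and}\qquad m^{ag}=O\Big(\frac b\epsilon+\frac{\ln(1/\epsilon)+\lambda}{\epsilon^2}\Big).$$

Call a finite graph *$b$-thin* if all its maximal cliques have $b$ vertices and every clique of $b-1$ vertices lies in exactly two of them. Januszkiewicz and Świątkowski [16] construct finite flag pseudomanifolds without empty squares in every dimension. In graph terms, for each $b\ge2$ there is a $b$-thin graph with no induced 4-cycle. These objects were brought into learning theory by [6].

*Proof.* Given a $b$-thin graph, place its vertices $v$ at points $x_v$ so far apart that no ball contains two of them. For each maximal clique $Q$, let $h_Q$ equal $2$ on $\{x_v:v\notin Q\}$ and $1$ elsewhere.

No hypothesis is correct on an example with label $2$, so $d_N^{\mathcal U}=0$. An example with label $1$ whose ball contains no $x_v$ behaves like a blank. If its ball contains $x_v$, then $h_Q$ is correct exactly when $v\in Q$. One example of the first kind and two nonadjacent vertices show nontriviality.

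An orientation that returns a consistent hypothesis can err only on vertices that occur once, so $\rho(n)\le b$. The two extensions of a $(b-1)$-clique are nonadjacent, so every orientation has total error at least $1$ on them. Averaging over maximal cliques gives $\rho(n)\ge b/2$ for $n\ge b$. A shattered set consists of distinct vertices of a clique, so $1\le d_G^{\mathcal U}\le b$. Proposition 1 at $n=b$ then gives $d_G^{\mathcal U}\ge cb$.

For the first class, use the complete $b$-partite graph with parts of size two. The calculation in the proof of Proposition 1 applies to these $b$ parts. It gives $\gamma(n)\asymp\sqrt{b/n}$ for $n\ge b$.

For the second class, use a $b$-thin graph with no induced 4-cycle. A graph on $t$ vertices with no induced 4-cycle has at most $1+\binom t2$ maximal cliques [17]. To see this, add the vertices one at a time. Adding $v$ raises the count only through maximal cliques $Q\cup\{v\}$ for which $Q$ was not maximal before. Then some nonneighbor $v'$ of $v$ is adjacent to all of $Q$. The common neighborhood of $v$ and $v'$ is a clique containing $Q$, so it equals $Q$. Thus $v'$ determines $Q$, and the bound follows.

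The weights $1+\sigma_i$ are nonnegative. So on a sample of length $t$, the maximum in (1) is always attained within a fixed set of at most $t^2$ patterns, one for each maximal clique of the induced subgraph. Hence $\mathrm{gap}(S)\le2\sqrt{t\ln t}$, and $\gamma(n)\le2\sqrt{\ln n/n}$ for $n\ge3$. Theorem 2 completes the proof. $\square$

## 7 Conclusion

The out-degree and the halving gap close the gap between the AG and AN bounds for every nontrivial class and perturbation, in both the realizable and the agnostic setting. The results concern sample size only, and our learners are not computationally efficient. The general upper bounds use internal randomness, and we do not determine the corresponding rates for deterministic learners. We also prove the finite-witness description of the out-degree only for closed classes; see [18] for obstacles to such descriptions in proper learning.

## A Appendix

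*Proof of Proposition 1.* Take $N$ pairs of examples, with $1\le N\le n$, such that no pair is realizable but every choice of one example per pair is. If $d_N^{\mathcal U}\ge1$ we may take $N=d_N^{\mathcal U}$; otherwise the lower bounds are trivial.

Two choices that differ only in pair $i$ give an orientation the same input when entry $i$ is removed. Its two errors there sum to at least $1$. Averaging over the $2^N$ choices gives $\rho(n)\ge N/2$.

Let $S$ contain $q=\lceil n/2N\rceil\le n/N$ copies of each of the $2N$ examples. For independent $B,B'\sim\mathrm{Bin}(q,1/2)$, Khintchine's inequality gives
$$\mathrm{gap}(S)=N\big(2\,\mathbb E\max\{B,B'\}-q\big)=N\,\mathbb E|B-B'|\ge N\sqrt q/2.$$
Dividing by $|S|=2qN\ge n$ gives $\gamma(n)\ge\frac14\sqrt{N/n}$.

The upper bound on $\rho$ follows from part 1 of Theorem 4 and the realizable upper bound of Theorem 1, which does not need nontriviality. By (1), $\mathrm{gap}(S)$ is at most the Rademacher average of the patterns on $S$. For a family of VC-dimension $d_G^{\mathcal U}$, this average is at most $C\sqrt{d_G^{\mathcal U}|S|}$. $\square$

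*Proof of Proposition 2.* Let $a$ be the supremum of the densities. An orientation uses one measure on each line, so its total out-degree over $V$ is at least the total cost. Hence $\rho(n)\ge a$.

For the converse, let $V_0$ be a finite, permutation-closed set of realizable sequences of length $t\le n$. Consider the game in which one player assigns a hypothesis to each line of $V_0$ and the other picks a member of $V_0$. The payoff is the number of directions in which the assigned hypothesis errs on that member. Only finitely many patterns matter, so the game is finite.

Against a rational mixed strategy on $V_0$, the best response has payoff equal to the density of the corresponding multiset. By continuity and the minimax theorem, there are measures on $\mathcal H$, one per line, with expected payoff at most $a$ at every member of $V_0$. Averaging over permutations of the coordinates makes each measure depend only on the multiset $S_{-i}$. Different lengths involve different multisets. So any finitely many of the constraints "the out-degree at $S$ is at most $a$" can be met together.

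We finish by compactness, as in [19]. The class $\mathcal H$ is compact, and each set $\{h:c_h(z)=0\}$ is open. The Radon probability measures on $\mathcal H$ form a weak\* compact space, on which $\nu\mapsto\mathrm{err}(\nu,z)$ is lower semicontinuous. Each constraint therefore defines a closed subset of a product of copies of this space. By Tychonoff's theorem, one orientation meets all the constraints, so $\rho(n)\le a$. $\square$
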